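\documentclass[12pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ReE}{\operatorname{ReE}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\Large\bf The limit law of the iteration count of the balanced augmented Lagrangian method on Gaussian basis pursuit}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

{\small
\hrule\medskip
\noindent{\bf Abstract.}
Xu [arXiv:2109.02106] proposed a dual-primal balanced augmented Lagrangian method and tested it on basis pursuit with an $m\times n$ Gaussian matrix and an $s$-sparse Gaussian signal. The reported iteration counts hardly grow with $n$. We determine their limit distribution. Let $m/n\to\mu<1$ and $s/n\to\rho>0$, strictly inside the Donoho--Tanner recovery region. Start the method at the origin, with fixed regularization $\delta$, fixed extrapolation parameter $\alpha\in(0,2)$, and a constant proximal parameter $\beta$ that is bounded away from zero and at most $\sqrt n/\ln n$. If the tolerance $\varepsilon$ for the relative error of the predictor satisfies $\varepsilon=o(n^{-3/2})$ and $\ln(1/\varepsilon)=o(n/\beta)$, then the iteration count $N$ obeys
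\[
\Prob\big(N\le tn/\beta\big)\to\exp(-\Lambda/t),\qquad
\Lambda=\sqrt{\frac2\pi}\;\frac{\rho(1-\rho)}{\alpha(\mu-\rho)} .
\]
For fixed $\beta$ the count is thus linear in $n$, and its limit law has infinite mean. With the same $\beta$ and $\alpha$, the Chambolle--Pock method obeys the same law with $\Lambda$ multiplied by $(1+\sqrt\mu)^2/(1-\rho)$. For polynomially small tolerances $\varepsilon=o(n^{-3/2})$, we also show that the best constant $\beta$ gives a count of order exactly $\sqrt n$.
\medskip\hrule
}

\section{Introduction}

A standard test for linearly constrained convex programming is the basis pursuit problem
\begin{equation}\label{BP}
\min\{\|x\|_1\mid Ax=b,\ x\in\R^n\},
\end{equation}
where $A\in\R^{m\times n}$ and $b=Ax^*$ for a sparse vector $x^*$. The subproblem of the classical augmented Lagrangian method (ALM) couples the objective with $A$. The balanced ALM of He and Yuan \cite{HY} moves this coupling into the multiplier update, and Xu \cite{Xu} introduced its dual-primal version. For \eqref{BP} it reads
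\begin{equation}\label{DP}
\left\{\begin{aligned}
\bar\lambda^k&=\lambda^k-M^{-1}(Ax^k-b),\\
\bar x^k&=\arg\min_x\Big\{\|x\|_1+\tfrac\beta2\big\|x-x^k-\tfrac1\beta A^\top(2\bar\lambda^k-\lambda^k)\big\|^2\Big\},\\
(x^{k+1},\lambda^{k+1})&=(1-\alpha)(x^k,\lambda^k)+\alpha(\bar x^k,\bar\lambda^k),
\end{aligned}\right.
\end{equation}
with $\beta>0$, $\alpha\in(0,2)$ and $M=M_{\rm bal}$, where, for $\delta\ge0$,
\[
M_{\rm bal}=\tfrac1\beta AA^\top+\delta I,\qquad M_{\rm sc}=\big(\tfrac1\beta\|A\|^2+\delta\big)I .
\]
The scalar choice $M=M_{\rm sc}$ gives the primal-dual algorithm (PDA) of Chambolle and Pock \cite{CP}. We measure the error at the predictor $\bar x^k$, which equals $x^{k+1}$ when $\alpha=1$:
\[
\ReE(k)=\frac{\|\bar x^k-x^*\|}{\|x^*\|},\qquad N=\min\{k\mid\ReE(k)\le\varepsilon\}.
\]

The efficiency of \eqref{DP} is supported in \cite{Xu} by an experiment in which $A$ and the $s$ nonzero entries of $x^*$ are Gaussian. With $\beta=10$, the method takes between $88$ and $191$ iterations for $100\le n\le10^4$, while the PDA takes between $298$ and $533$. One may ask whether the count stays this small, how much of the gain is due to balancing, and how much more can be gained by changing $M$, $\alpha$ or $\beta$.

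The closest earlier work concerns the PDA and the Douglas--Rachford method, to which the balanced ALM reduces when $\delta=0$. Demanet and Zhang \cite{DZ} found the eventual linear rate of the latter on \eqref{BP} and left the transient aside. Finite identification and local rates in a general setting are given in \cite{LFP}. For linear programs, Lu and Yang \cite{LY} bounded the identification stage of the PDA in terms of near-degeneracy, and Xiong \cite{Xiong} proved polynomial high-probability upper bounds for its restarted version on a different random model. Hayakawa \cite{Hay} studied the large-system behavior of the alternating direction method at a fixed iteration number. It is also well known that Bregman iterations stagnate while a dual coordinate travels to its bound \cite{OMDY,BMBO}, and slow regions of splitting methods are studied through nearby problems in \cite{KY}. We are not aware of an earlier limit distribution, or an exact leading constant, for the iteration count of any of these methods on \eqref{BP}.

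This paper supplies both. We work in the Gaussian model with $m/n\to\mu$ and $s/n\to\rho$ strictly inside the recovery region, with fixed $\alpha$ and $\delta$, and with $\varepsilon=o(n^{-3/2})$. Such a tolerance forces the method to find every nonzero entry. If $\beta$ is bounded away from zero, $\beta\le\sqrt n/\ln n$ and $\ln(1/\varepsilon)=o(n/\beta)$, then Theorem \ref{thm:law} gives
\begin{equation}\label{law}
\Prob\Big(N\le\frac{tn}{\beta}\Big)\to\exp\Big(-\sqrt{\frac2\pi}\,\frac{\rho\kappa}{\alpha t}\Big),\qquad t>0,
\end{equation}
where $\kappa=(1-\rho)/(\mu-\rho)$ for $M_{\rm bal}$ and $\kappa=(1+\sqrt\mu)^2/(\mu-\rho)$ for $M_{\rm sc}$. No dual matrix in the class specified in Section \ref{sec2} has a smaller $\kappa$ than $M_{\rm bal}$. Theorem \ref{thm:order} covers all $\beta=O(n)$ and shows that the complexity has order $\beta+n/\beta$, up to an additive term $\ln(1/\varepsilon)$. Hence tuning a constant $\beta$ cannot beat $\sqrt n$.

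The count is governed by the few entries of $x^*$ of size about $1/n$. Each is found only when its dual coordinate has drifted to $\pm1$. To get the constant, we need the speed of this drift. The speed would change if a positive fraction of the dual constraints outside the support were nearly active, and this depends on which of the many dual solutions the method selects. Our main step, Proposition \ref{prop:sat}, rules this out by comparing the trajectory at many time scales. The starting points of the drifting coordinates remain unknown, but they cancel from the answer by symmetry.

Section \ref{sec2} fixes the model and rescales the scheme. Section \ref{sec3} determines the order of the complexity, and Section \ref{sec4} proves the limit law. Section \ref{sec5} returns to the experiment in \cite{Xu}, and Section \ref{sec6} concludes.

\section{Preliminaries}\label{sec2}

We write $\|\cdot\|$ for the Euclidean and spectral norms, and ``w.h.p.'' for ``with probability tending to one as $n\to\infty$''. Besides the Chernoff and Hoeffding bounds, we use three standard facts; see \cite{Ver} for the first two and \cite{Gor,CRPW} for the third.
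\begin{itemize}
\item[(F1)] The singular values of a $d_1\times d_2$ standard Gaussian matrix, $d_1\le d_2$, lie within $\sqrt{d_1}+t$ of $\sqrt{d_2}$ with probability at least $1-2\exp(-t^2/2)$.
\item[(F2)] A $1$-Lipschitz function of a uniform unit vector in $\R^d$ is within $t$ of its mean with probability at least $1-2\exp(-cdt^2)$, where $c>0$ is absolute.
\item[(F3)] Let $A\in\R^{m\times n}$ and $Z\in\R^n$ be standard Gaussian, and let $\Sigma$ be a closed subset of the unit sphere. Then $\min_{y\in\Sigma}\|Ay\|\ge\sqrt{m-1}-\E\max_{y\in\Sigma}\ip Zy-t$ with probability at least $1-\exp(-t^2/2)$.
\end{itemize}

\subsection{The random model}

The following assumptions are in force throughout.
\begin{itemize}
\item[(A1)] The vector $x^*$ has a given support $S$ of size $s$. Its nonzero entries and the entries of $A$ are independent $\mathcal N(0,1)$ variables, and $b=Ax^*$. Moreover, $m/n\to\mu\in(0,1)$, $s/n\to\rho>0$, and, with $Z_1\sim\mathcal N(0,1)$,
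\begin{equation}\label{DT}
\rho(1+\tau^2)+(1-\rho)\,\E(|Z_1|-\tau)_+^2<\mu\quad\text{for some }\tau>0 .
\end{equation}
\item[(A2)] The number $\alpha\in(0,2)$ is fixed. The number $\beta>0$ may depend on $n$, but not on $k$. The matrix $M$ is a measurable function of $n$ and $AA^\top$, and $AA^\top\preceq\beta M\preceq q^{-1}AA^\top$ w.h.p.\ for a fixed $q\in(0,1]$. The initial point is $x^0=0$, $\lambda^0=-\zeta M^{-1}b$, with a fixed $\zeta\in[0,2]$.
\end{itemize}
Condition \eqref{DT} describes the interior of the Donoho--Tanner recovery region \cite{DT,ALMT}, and it implies $\rho<\mu$. By (F1), both $M_{\rm bal}$ and $M_{\rm sc}$ satisfy (A2) when $\beta\delta=O(n)$.

The start used in \cite{Xu} is $\zeta=0$. Other values cover the other order of updates. Indeed, for $\alpha=1$ the variable $\tilde\lambda^k=2\bar\lambda^k-\lambda^k$ satisfies
\[
\tilde\lambda^{k+1}=\tilde\lambda^k-M^{-1}\big(A(2x^{k+1}-x^k)-b\big),\qquad\tilde\lambda^0=(2-\zeta)M^{-1}b .
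\]
So $\zeta=2$ gives the method of \cite{HY} started at the origin.

\subsection{A rescaled form of (\ref{DP})}

Let $\mathcal L$ be the range of $A^\top$ and $P$ the orthogonal projector onto it. Put
\[
T=\frac n\beta,\quad a=\beta x^*,\quad X^k=\beta x^k,\quad\bar X^k=\beta\bar x^k,\quad e^k=\bar X^k-a,\quad p^k=A^\top\bar\lambda^k,
\]
and $Q=A^\top(\beta M)^{-1}A$. By (A2), w.h.p.
\begin{equation}\label{QP}
qP\preceq Q\preceq P .
\end{equation}
The scheme \eqref{DP} gives $\bar\lambda^{k+1}=\bar\lambda^k-\alpha M^{-1}(A\bar x^k-b)$. It therefore becomes the following recursion for $w^k=(X^k,p^k)\in\R^n\times\mathcal L$, with $w^0=(0,(1-\zeta)Qa)$:
\begin{subequations}\label{rec}
\begin{gather}
\bar X^k+g^k=X^k+p^k-Q(X^k-a),\qquad g^k\in\partial\|\bar X^k\|_1,\label{reca}\\
X^{k+1}=X^k+\alpha(\bar X^k-X^k),\qquad p^{k+1}=p^k-\alpha Qe^k .\label{recb}
\end{gather}
\end{subequations}
Here $g^k$ is the projection of the right-hand side of \eqref{reca} onto $[-1,1]^n$, and $\bar X^k$ is its soft threshold. Both maps are nonexpansive.

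Let $\sigma=\sign(x^*_S)$ and define
\[
F=\partial\|x^*\|_1,\qquad G=F\cap\mathcal L,\qquad\varphi(y)=\max_{f\in F}\ip fy=\ip\sigma{y_S}+\|y_{S^c}\|_1 .
\]
Each pair $(a,g^*)$ with $g^*\in G$ is a fixed point of \eqref{rec}. We follow three quantities:
\[
h^k_i=1-\sigma_ig^k_i\in[0,2]\ \ (i\in S),\qquad r_k^2=\|\bar X^k-X^k\|^2+\|Pe^k\|^2,\qquad\Phi_k(g^*)=\ip{g^k-g^*}{e^k}.
\]
Since $g^k_j\bar X^k_j=|\bar X^k_j|$, every $g^*\in G$ satisfies
\begin{equation}\label{Phi}
\Phi_k(g^*)\ge\sum_{i\in S}|a_i|h_i^k+\sum_{j\notin S}\big(|e_j^k|-g_j^*e_j^k\big),
\end{equation}
and all summands are nonnegative. Under \eqref{QP}, equation \eqref{reca} gives $\|g^k-p^k\|\le2r_k$. Finally, $h_i^k>0$ forces $\sigma_i\bar x_i^k\le0$, so
\begin{equation}\label{miss}
h^k\ne0\quad\Longrightarrow\quad\|\bar x^k-x^*\|\ge\min_{i\in S}|x_i^*| .
\end{equation}

\subsection{Sharpness}

The next lemma is the Gaussian width argument of \cite{CRPW}, applied to a slightly enlarged descent cone. For the link between exact recovery and sharpness, see \cite{RBA}.

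\begin{lemma}\label{lem:sharp}
There is $C=C(\mu,\rho)$ such that w.h.p.
\begin{equation}\label{sharp}
\|y\|\le C\max\big\{\|Py\|,\ \varphi(y)/\sqrt n\big\}\qquad\text{for all }y\in\R^n .
\end{equation}
\end{lemma}

\begin{proof}
Condition on $x^*$, and let $\Sigma=\{y\mid\|y\|=1,\ \varphi(y)\le\gamma\sqrt n\}$ with $\gamma>0$. For $y\in\Sigma$ we have $\ip Zy\le\dist(Z,\tau F)+\tau\gamma\sqrt n$, and $n^{-1}\E\dist(Z,\tau F)^2$ tends to the left-hand side of \eqref{DT}. For small fixed $\gamma$, (F3) thus gives $\min_\Sigma\|Ay\|\ge c\sqrt n$ w.h.p. By (F1), $\|Ay\|\le3\sqrt n\|Py\|$ for all $y$, w.h.p. This proves \eqref{sharp} on $\Sigma$. For the other unit vectors it holds with $C=1/\gamma$.
\end{proof}

Under \eqref{sharp}, $\varphi$ is positive on $\ker A\setminus\{0\}$. Hence $x^*$ is the unique solution of \eqref{BP}, and $G\neq\emptyset$.

Let $|x^*|_{(1)}\le\dots\le|x^*|_{(s)}$ be the nonzero magnitudes. For $B\ge6$, let $\mathcal E_B$ be the event that \eqref{QP} and \eqref{sharp} hold and
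\begin{equation}\label{order}
|x^*|_{(j)}\ge\frac j{Bn}\quad(1\le j\le s),\qquad\tfrac12\sqrt s\le\|x^*\|\le2\sqrt s .
\end{equation}
The $j$th inequality fails with probability at most $\binom sj(j/(Bn))^j\le(3/B)^j$. So $\Prob(\mathcal E_B)\ge1-6/B-o(1)$, and convergence in probability may be checked on each $\mathcal E_B$. From now on, $c$ and $C$ denote positive constants that depend only on $\mu,\rho,\alpha,q,B$, and $n$ is large.

\section{Complexity analysis}\label{sec3}

We begin with the contraction inequality of \cite{HY,Xu}. We keep its monotonicity term and add a term to the norm, so that the norm does not degenerate as $\delta\to0$.

\begin{lemma}\label{lem:energy}
Let \eqref{QP} hold. There is a norm $\|\cdot\|_*$ on $\R^n\times\mathcal L$, equivalent to the Euclidean norm, such that one step of \eqref{rec} from any two points $w,w'$ satisfies
\begin{equation}\label{energy}
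\|w^+-w'^+\|_*^2\le\|w-w'\|_*^2-c\big(\|\bar\xi-\xi\|^2+\|P\bar\xi\|^2\big)-2\alpha\ip{g-g'}{\bar\xi},
\end{equation}
where $\xi=X-X'$ and $\bar\xi=\bar X-\bar X'$. In particular, the step is nonexpansive. The constants depend only on $\alpha$ and $q$.
\end{lemma}

\begin{proof}
Put $v=p-p'$ and $E=\|\xi\|_{I-Q}^2+\|v\|_{Q^\dagger}^2$. By \eqref{reca}, $v=g-g'+(I-Q)(\bar\xi-\xi)+Q\bar\xi$. Expanding the squares with \eqref{recb} and substituting this expression gives
\[
E^+-E=-\alpha(2-\alpha)\big(\|\bar\xi-\xi\|^2_{I-Q}+\|\bar\xi\|_Q^2\big)-2\alpha\ip{g-g'}{\bar\xi}.
\]
With $\vartheta=|1-\alpha|<1$, convexity gives $\|\xi^+\|_Q^2\le\vartheta\|\xi\|_Q^2+\frac{\alpha^2}{1-\vartheta}\|\bar\xi\|_Q^2$. Define
\[
\|(\xi,v)\|_*^2=E+\frac{(2-\alpha)(1-\vartheta)}{2\alpha}\|\xi\|_Q^2 .
\]
This quantity decreases by at least $c(\|\bar\xi-\xi\|^2_{I-Q}+\|\bar\xi\|_Q^2+\|\xi\|_Q^2)+2\alpha\ip{g-g'}{\bar\xi}$. Now \eqref{QP} yields \eqref{energy} and the equivalence of norms. The last inner product is nonnegative by monotonicity of the subdifferential.
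\end{proof}

It follows that the method cannot react quickly to the signs of small entries.

\begin{lemma}\label{lem:lower}
Fix $A$ satisfying \eqref{QP}. If $g'^k$ comes from the run in which $a$ is replaced by any vector $a'$, then
\begin{equation}\label{sens}
\|g^k-g'^k\|\le C(k+1)\|a-a'\| .
\end{equation}
Moreover, there is $c_0=c_0(\alpha,q,\rho)>0$ such that, for integers $1\le J\le\sqrt n$ and $k\ge0$ with $k+1\le c_0T/J$,
\begin{equation}\label{low}
\Prob\big(\|h^k\|<\sqrt J/4\ \big|\ A\big)\le2\exp(-J/8).
\end{equation}
\end{lemma}

\begin{proof}
Replacing $a$ by $a'$ changes the initial point, and the result of one step from any given point, by at most $C\|a-a'\|$. Nonexpansiveness gives $\|w^k-w'^k\|_*\le C(k+1)\|a-a'\|$, and \eqref{sens} follows.

Let $U\subset S$ index the $J$ smallest magnitudes, and obtain $a'$ from $a$ by setting these entries to zero. The number of $i\in S$ with $|x_i^*|\le4J/s$ is binomial with mean at least $2J$. So $\|a-a'\|\le CJ^{3/2}/T$, except with probability $\exp(-J/4)$. For small $c_0$, \eqref{sens} then gives $\|g^k-g'^k\|\le\sqrt J/4$.

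Given $U$ and $a'$, the signs $\sigma_i$, $i\in U$, are independent and uniform. So $\sigma_ig_i'^k\le0$ for at least $J/4$ indices $i\in U$, except with probability $\exp(-J/8)$. In that case $\|\sigma_U-g_U'^k\|\ge\sqrt J/2$. The triangle inequality proves \eqref{low}.
\end{proof}

For the upper bound, let $D_k=\min_{g^*\in G}\|w^k-(a,g^*)\|_*$. By Lemma \ref{lem:energy}, $D_k$ is nonincreasing. Since $\bar X^k$ and $g^k$ are Lipschitz functions of $w^k$, we have $\|e^k\|+\|h^k\|\le CD_k$. The converse is an error bound of Hoffman's type \cite{Hof}, with a constant independent of $n$.

\begin{lemma}\label{lem:eb}
On $\mathcal E_B$, for every $k$ and every $g^*\in G$,
\begin{gather}
\|e^k\|\le C\big(r_k+\Phi_k(g^*)/\sqrt n\big),\qquad D_k\le C\big(r_k+\Phi_k(g^*)/\sqrt n+\|h^k\|\big),\label{eb}\\
\max\{\|h^k\|_1,\|h^k\|_1^2\}\le CT\,\Phi_k(g^*).\label{hPhi}
\end{gather}
\end{lemma}

\begin{proof}
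By \eqref{Phi}, $\varphi(e^k)\le\Phi_k(g^*)+\ip{g^*}{e^k}\le\Phi_k(g^*)+\sqrt n\|Pe^k\|$. The first bound now follows from \eqref{sharp}.

Next let $f\in F$, and let $\hat f$ be its projection onto $G$. Since $F$ is a polyhedron, $f-\hat f=y+v$ with $y$ normal to $F$ at $\hat f$ and $v\in\mathcal L^\perp$. Then $\varphi(y)=\ip{\hat f}y\le\sqrt n\|Py\|$. So \eqref{sharp} gives $\|y\|\le C\|Py\|\le C\|f-\hat f\|$, and hence $\|v\|\le C\|f-\hat f\|$. From
\[
\|f-\hat f\|^2\le\ip v{f-\hat f}\le\|v\|\dist(f,\mathcal L)
\]
we obtain $\dist(f,G)\le C\dist(f,\mathcal L)$. Apply this to $f=(\sigma,g^k_{S^c})$, which is within $\|h^k\|+2r_k$ of $p^k\in\mathcal L$. It gives $\dist(p^k,G)\le C(\|h^k\|+r_k)$. Together with $\|X^k-a\|\le r_k+\|e^k\|$, this proves the second bound.

Finally, number the indices of $S$ by increasing $|a_j|$. By \eqref{Phi} and \eqref{order}, $BT\Phi_k(g^*)\ge\sum_jjh_j^k$. This sum is at least $\|h^k\|_1$. As $0\le h_j^k\le2$, it is also at least $\int_0^{\|h^k\|_1/2}2u\,du=\|h^k\|_1^2/4$.
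\end{proof}

\begin{lemma}\label{lem:count}
On $\mathcal E_B$ we have $D_0\le C(1+\beta)\sqrt n$. For $d>0$ and $j\ge0$, we have $D_k\le d$ whenever
\begin{equation}\label{count}
k-j\ge C\Big(1+\ln_+\frac{D_j}d+\frac{D_j}{\sqrt n}+T\min\{1,D_j,d^{-2}\}\Big).
\end{equation}
The sequence $w^k$ converges geometrically to a point $(a,g^\infty)$ with $g^\infty\in G$. Writing $\Phi_k=\Phi_k(g^\infty)$,
\begin{equation}\label{tail}
\|w^k-(a,g^\infty)\|_*\le2D_k,\qquad\sum_{j\ge k}(r_j^2+\Phi_j)\le CD_k^2,\qquad r_k\le Cr_j\quad(j\le k).
\end{equation}
\end{lemma}

\begin{proof}
The bound on $D_0$ follows from $\|a\|\le2\beta\sqrt n$ and $G\subset[-1,1]^n$. Apply \eqref{energy} with the fixed point $(a,g^*)$ nearest to $w^k$. This gives $D_k^2-D_{k+1}^2\ge c(r_k^2+\Phi_k(g^*))$. One of the three terms that bound $D_k$ in \eqref{eb} is at least $cD_k$. Using \eqref{hPhi}, $\|h^k\|\le\|h^k\|_1$ and $\|h^k\|^2\le2\|h^k\|_1$, we get
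\[
D_k^2-D_{k+1}^2\ge c\min\big\{D_k^2,\ \sqrt nD_k,\ T^{-1}\max\{D_k,D_k^4\}\big\}.
\]
Classify the steps with $D_k>d$ by the term that attains the minimum. A step of the first kind reduces $D_k$ by a constant factor. A step of the second kind reduces it by at least $c\sqrt n$. A step of the third kind reduces it by at least $c/T$ and also raises $D_k^{-2}$ by at least $c/T$.

Thus there are at most $1+CT\min\{D_j,d^{-2}\}$ steps of the third kind from time $j$ on. Counting separately those with $D_k>1$ and those with $D_k\le1$ shows that there are also at most $1+CT$. Adding the three counts gives \eqref{count}.

Once $D_k$ is small, every step is of the first kind, so $D_k\to0$ geometrically. Nonexpansiveness gives $\|w^l-w^k\|_*\le2D_k$ for $l\ge k$, which proves convergence and the first part of \eqref{tail}. Summing \eqref{energy} with $w'=(a,g^\infty)$ gives the second part. The third holds because $\|w^{k+1}-w^k\|_*$ is nonincreasing and comparable to $r_k$.
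\end{proof}

\begin{theorem}\label{thm:order}
Assume {\rm(A1)} and {\rm(A2)}, and let $0<\varepsilon=o(n^{-3/2})$. For each $\eta>0$ there are $c,C>0$, depending only on $\eta,\mu,\rho,\alpha,q$, such that the following hold for large $n$.
\begin{itemize}
\item[\rm(i)] For each $k$ with $k+1\le c(\beta+n/\beta)$, we have $\Prob(\ReE(k)\le\varepsilon)\le\eta$.
\item[\rm(ii)] With probability at least $1-\eta$, we have $\ReE(k)\le\varepsilon$ for all $k\ge C(\beta+n/\beta+\ln(1/\varepsilon))$.
\end{itemize}
\end{theorem}

\begin{proof}
Choose $B$ and $J$ with $6/B+2\exp(-J/8)<\eta$. Part (ii) is Lemma \ref{lem:count} with $j=0$ and $d=c\varepsilon\beta\sqrt n$.

For (i), it suffices to treat the cases $k+1\le c_0T/J$ and $k+1\le c\beta$. On $\mathcal E_B$ we have $\varepsilon\|x^*\|<1/(Bn)$, so $\ReE(k)\le\varepsilon$ forces $h^k=0$ by \eqref{miss}. Thus \eqref{low} settles the first case.

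For the second case, \eqref{reca} gives $(I-P)(\bar X^k-X^k)=-(I-P)g^k$. Hence $\|(I-P)\bar X^k\|\le2(k+1)\sqrt n$. On the other hand, $\|(I-P)a\|^2/\|a\|^2\to1-\mu$ in probability, by rotation invariance and (F2). Also $\|a\|\ge\beta\sqrt s/2$ w.h.p. So for small $c$, $\ReE(k)$ is w.h.p.\ bounded away from zero.
\end{proof}

\begin{remark}\label{rem:beta}
The second case of (i) does not use the bounds on $M$. So for $M_{\rm bal}$ or $M_{\rm sc}$ with fixed $\delta$, the lower bound of order $\sqrt n$ holds for every choice of $\beta$, including $\beta\gg n$. It is attained by $\beta\asymp\sqrt n$ when $\ln(1/\varepsilon)=O(\sqrt n)$. Also, the proof of (ii) is deterministic on $\mathcal E_B$, so (ii) remains valid when $\beta$ depends on $A$.
\end{remark}

\section{The limit law}\label{sec4}

In this section we add the following assumption.
\begin{itemize}
\item[(A3)] We have $\beta_0\le\beta\le\sqrt n/\ln n$ for a fixed $\beta_0>0$, and $s^{-1}\tr\big((Q_{SS})^{-1}\big)$ converges in probability to a constant $\kappa$.
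\end{itemize}

\subsection{Three properties of the matrix $Q$}

\begin{proposition}\label{prop:kappa}
Let $\beta\delta=o(n)$. Then the limit $\kappa$ exists for $M_{\rm bal}$ and for $M_{\rm sc}$, and equals
\[
\kappa_{\rm bal}=\frac{1-\rho}{\mu-\rho}\qquad\text{and}\qquad\kappa_{\rm sc}=\frac{(1+\sqrt\mu)^2}{\mu-\rho},
\]
respectively. Every $M$ satisfying {\rm(A2)} and {\rm(A3)} has $\kappa\ge\kappa_{\rm bal}$.
\end{proposition}

\begin{proof}
For $i\in S$, the number $1/((P_{SS})^{-1})_{ii}$ is the minimum of $\|Py\|^2$ over vectors $y$ supported in $S$ with $y_i=1$. This is the squared distance from the $i$th unit vector to $\ker A+\R^{S\setminus\{i\}}$. The orthogonal complement of that space is $\{z\in\mathcal L\mid z_{S\setminus\{i\}}=0\}$, which is a uniformly distributed subspace of dimension $m-s+1$ in $\R^{S^c\cup\{i\}}$. By (F2) and a union bound, the squared distance tends to $(\mu-\rho)/(1-\rho)$ in probability, uniformly in $i$. For $M_{\rm bal}$, (F1) gives $(1-o(1))P\preceq Q\preceq P$ w.h.p., and the first formula follows. The last assertion follows from $Q\preceq P$.

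For $M_{\rm sc}$ we have $Q=A^\top A/(\|A\|^2+o(n))$. Here $\|A\|^2/n\to(1+\sqrt\mu)^2$ in probability \cite{Gem}, and each $1/((A_S^\top A_S)^{-1})_{ii}$ has the law $\chi^2_{m-s+1}$. A union bound gives the second formula.
\end{proof}

If $y$ is supported in $S$, then $\varphi(y)\le0$ or $\varphi(-y)\le0$. So \eqref{sharp} shows that, for some $c>0$, the event
\[
\mathcal I=\{qP\preceq Q\preceq P,\ Q_{SS}\succeq cI\}
\]
holds w.h.p. For an orthogonal matrix $O$, replacing $A$ by $AO$ preserves $M$ and replaces $Q$ by $O^\top QO$. If $O$ acts separately on $\R^S$ and $\R^{S^c}$, it also preserves $\mathcal I$. So the law of $Q$ given $\mathcal I$ is invariant under all such rotations. On $\mathcal I$ the matrices $R=(Q_{SS})^{-1}$ and $R'=RQ_{SS^c}$ have norm at most $C$, and
\begin{equation}\label{pivot}
z=Qy\quad\Longrightarrow\quad y_S=Rz_S-R'y_{S^c}.
\end{equation}
The next lemma says that the coordinates in $S$ decouple when $z_S$ and $y_{S^c}$ have small $\ell_1$ norms.

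\begin{lemma}\label{lem:dec}
For each $\eta>0$ there is $K$ such that, w.h.p., all $y\in\R^n$ and $z=Qy$ satisfy
\[
\max_{i\in S}|y_i-\kappa z_i|\le\eta\|y\|+\frac K{\sqrt n}\big(\|y_{S^c}\|_1+\|z_S\|_1\big).
\]
\end{lemma}

\begin{proof}
Condition on $\mathcal I$ and fix $i\in S$. By invariance, $(R_{ii},\tr R)$ has the law of $(u^\top Ru,\tr R)$ for an independent uniform unit vector $u$. So (F2) and (A3) give $\max_i|R_{ii}-\kappa|\le\eta/3$ w.h.p.

The off-diagonal part of row $i$ of $R$, and row $i$ of $R'$, are each rotation invariant. They have norm at most $C$ and dimension of order $n$. A uniform unit vector $u\in\R^d$ has $\E u_1^4\le3/d^2$, whence
\[
\E\dist\big(u,[-t/\sqrt d,t/\sqrt d]^d\big)^2\le3/t^2 .
\]
Take $t$ large and apply (F2) to this distance. Except with exponentially small probability, each of the two rows is then the sum of a vector with entries at most $K/\sqrt n$ in modulus and a vector of norm at most $\eta/3$. Take a union bound over $i$, and use \eqref{pivot} and $\|z\|\le\|y\|$.
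\end{proof}

The third property is an uncertainty principle. If $z_S$ and $y_{S^c}$ have small $\ell_1$ norms, then $z$ cannot be small on a positive fraction of $S^c$.

\begin{lemma}\label{lem:unc}
For each $\omega\in(0,1)$ there is $c_\omega>0$ such that, w.h.p., all $y\in\R^n$ and all $W\subset S^c$ with $|W|\ge\omega n$ satisfy
\[
\|y_{S^c}\|_1+\|(Qy)_{S\cup W}\|_1\ge c_\omega\sqrt n\,\|Qy\| .
\]
\end{lemma}

\begin{proof}
Work on $\mathcal I$, and put $z=Qy$ and $v=(z_S,y_{S^c})$. By \eqref{pivot}, $y\mapsto v$ is a linear bijection, and $z=\Xi v$ with $\|\Xi\|\le C$. Let $\eta\in(0,\omega/2]$ be small. We first consider unit vectors $v$ whose support $E$ has at most $\eta n$ elements. Put $V=S^c\setminus E$.

We claim that, w.h.p., all such $v$ satisfy $\|z_V\|\ge c$, where $c$ does not depend on $\eta$ or $\omega$. Indeed,
\[
\varphi(y)+\varphi(-y)=2\|y_{S^c}\|_1\le2\sqrt{\eta n}\,\|y\| .
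\]
For small $\eta$, \eqref{sharp} applied to $y$ or $-y$ gives $\|y\|\le C\|Py\|\le C\|z\|$. As $1=\|v\|\le2\|y\|$, we get $\|z\|\ge c$. Next, since $\mu<1$, (F1) and a union bound show that for small $\eta$, w.h.p., all submatrices $A_{E^c}$ with $|E|\le\eta n$ have smallest singular value at least $c\sqrt n$. As $z\in\mathcal L$, this gives $\|z_{E^c}\|\ge c\|z\|$. The claim follows because $z$ vanishes on $S\setminus E$.

Now fix one such $v$. Since $y_V=0$, a rotation of the coordinates in $V$ leaves $y$ unchanged and rotates $z_V$. So, when $z_V\neq0$, its direction has the law of $Z/\|Z\|$ with $Z$ standard Gaussian in $\R^V$. Except with probability $2\exp(-\omega^2n/32)$, we have $\|Z\|\le2\sqrt n$, and at most $\omega n/4$ entries of $Z$ have modulus below $\omega/8$. Every admissible $W$ meets $V$ in at least $\omega n/2$ indices. With the claim, this gives $\|z_W\|_1\ge c\omega^2\sqrt n$ for all admissible $W$.

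The sparse unit vectors have a net whose mesh is a small multiple of $\omega^2$ and whose size is at most $\binom n{\lfloor\eta n\rfloor}(C/\omega^2)^{\eta n}$. Choose $\eta$ so that this is at most $\exp(\omega^2n/64)$. The map $v\mapsto\|(\Xi v)_W\|_1$ is $C\sqrt n$-Lipschitz. Hence, w.h.p.,
\[
\|(\Xi v)_W\|_1\ge c\omega^2\sqrt n\,\|v\|
\]
for all $\eta n$-sparse $v$ and all admissible $W$.

For a general $v$, let $v'$ keep its $\lfloor\eta n\rfloor$ largest entries, so that $\|v-v'\|\le\|v\|_1/\sqrt{\lfloor\eta n\rfloor}$. Then $c\omega^2\sqrt n\|v'\|\le\|z_W\|_1+C\sqrt n\|v-v'\|$. Therefore $\sqrt n\|v\|$ is at most $\|z_W\|_1+\|v\|_1$ times a constant depending on $\omega$. Since $\|z\|\le C\|v\|$, the lemma follows.
\end{proof}

\subsection{The coordinates outside the support}

We work on $\mathcal E_B$. Let $k_-=\lfloor T(\ln n)^{-3/2}\rfloor$. By (A3), $\beta+\ln n+\sqrt T=o(k_-)$. Lemma \ref{lem:count}, with $j=0$ and $d^2$ a large multiple of $T/k$, gives $D_k^2\le CT/k$ for $k\ge k_-/2$. By \eqref{tail}, it follows that $r_k^2\le CT/k^2$ and $\Phi_k\le C(\ln n)^{3/2}$ for $k\ge k_-$. With \eqref{eb} we obtain, uniformly in $k\ge k_-$,
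\begin{equation}\label{late}
D_k^2\le CT/k,\qquad r_k+\|e^k\|=o(1),\qquad D_k\le C\|h^k\|+o(1).
\end{equation}

Define the accumulated error $Y^k=\alpha\sum_{j\ge k}e^j$. By \eqref{recb}, $QY^k=p^k-g^\infty$. By \eqref{Phi} and \eqref{tail},
\begin{equation}\label{slack}
\alpha\sum_{j\ge k}\ \sum_{i\notin S}\big(|e_i^j|-g_i^\infty e_i^j\big)\le CD_k^2 .
\end{equation}
In particular,
\begin{equation}\label{Ybreg}
\varphi(Y^k)-\ip{g^\infty}{Y^k}=\|Y^k_{S^c}\|_1-\ip{g^\infty_{S^c}}{Y^k_{S^c}}\le CD_k^2 .
\end{equation}
We have $\|PY^k\|\le CD_k$ and $\ip{g^\infty}{Y^k}\le\sqrt n\|PY^k\|$. So \eqref{sharp} and \eqref{late} give
\begin{equation}\label{Ynorm}
\|Y^k\|\le CD_k\qquad(k\ge k_-).
\end{equation}

We now show that few constraints outside $S$ are nearly active at the selected dual solution. The normalized displacements $g^k-g^\infty$ at well separated times will turn out to have a small average. On nearly active coordinates they all have essentially the same sign and cannot cancel. They must then be small there, which Lemma \ref{lem:unc} forbids.

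\begin{proposition}\label{prop:sat}
For fixed $K>0$, let $W_K=\{j\notin S\mid|g_j^\infty|\ge1-K/\sqrt n\}$. Then $|W_K|/n\to0$ in probability.
\end{proposition}

\begin{proof}
Fix $B$, $\omega\in(0,1)$, and integers $L\ge1$ and $J_0\ge K^2$. For $1\le l\le L$ put
\[
J_l=4^lJ_0,\qquad d_l=\sqrt{J_l},\qquad k_l'=\lfloor c_0T/J_l\rfloor-1 .
\]
Below, $c$ and $C$ do not depend on $L$, $J_0$, $K$ or $\omega$, and $n\to\infty$ with these numbers fixed. By \eqref{low}, we may assume that $\|h^{k_l'}\|\ge d_l/4$ for all $l$. This excludes an event of probability at most $2\sum_{l\ge1}\exp(-4^lJ_0/8)$.

\smallskip\noindent\emph{Step 1: one displacement at each scale.}
By \eqref{tail} and \eqref{late}, there is $k_l\in[k_l'/2,k_l']$ with $\Phi_{k_l}\le Cd_l^4/T$. Then $\|h^{k_l}\|_1\le Cd_l^2$ by \eqref{hPhi}. Also $cd_l\le D_{k_l'}\le D_{k_l}\le Cd_l$, so $\|h^{k_l}\|\ge cd_l$ by \eqref{late}. Put
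\[
y_l=Y^{k_l}/d_l,\qquad u_l=(g^{k_l}-g^\infty)/d_l .
\]
Using \eqref{Ynorm} and $\|g^k-p^k\|\le2r_k$, we get
\begin{equation}\label{scales}
\|y_l\|\le C,\qquad c\le\|u_l\|\le C,\qquad\|Qy_l-u_l\|=o(1),\qquad\|(u_l)_S\|_1\le Cd_l .
\end{equation}

\smallskip\noindent\emph{Step 2: their sum is short.}
Let $l<l'$. Since $\|u_{l'}\|_\infty\le2/d_{l'}$, we have $|\ip{(u_l)_S}{(u_{l'})_S}|\le C2^{l-l'}$. So any sum of the vectors $(u_l)_S$ over a set of scales has norm at most $C\sqrt L$. Since $\|g^{k_{l'}}\|_\infty\le1$, \eqref{Ybreg} gives the one-sided bound
\[
\ip{(y_l)_{S^c}}{(u_{l'})_{S^c}}\le\frac{\|Y^{k_l}_{S^c}\|_1-\ip{g^\infty_{S^c}}{Y^{k_l}_{S^c}}}{d_ld_{l'}}\le C2^{l-l'} .
\]
Let $y=\sum_ly_l$. By the symmetry of $Q$,
\[
\ip y{Qy}=\sum_l\ip{y_l}{Qy_l}+2\sum_l\Big\langle y_l,\sum_{l'>l}u_{l'}\Big\rangle+o(1)\le CL^{3/2}.
\]
Thus $\|Qy\|\le\|Py\|\le CL^{3/4}$. Subadditivity of $\varphi$ and \eqref{Ybreg} give $\varphi(y)\le\sqrt n\|Py\|+C\sum_ld_l$. So by \eqref{sharp} and \eqref{scales},
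\begin{equation}\label{short}
\|y\|+\Big\|\sum_lu_l\Big\|\le CL^{3/4}.
\end{equation}

\smallskip\noindent\emph{Step 3: the signs prevent cancellation.}
By \eqref{Ybreg} and \eqref{short},
\[
\sum_l\|(y_l)_{S^c}\|_1\le\ip{g^\infty_{S^c}}{y_{S^c}}+C\sum_ld_l\le C\sqrt n\,L^{3/4}.
\]
For $j\in W_K$ we have $\sign(g_j^\infty)(u_l)_j\le K/(d_l\sqrt n)$. Therefore
\[
|(u_l)_j|\le-\sign(g_j^\infty)(u_l)_j+2K/(d_l\sqrt n).
\]
Summing over $j$ and $l$, and using $J_0\ge K^2$, gives
\[
\sum_l\|(u_l)_{W_K}\|_1\le\sqrt n\,\Big\|\sum_lu_l\Big\|+2\sqrt n\le C\sqrt n\,L^{3/4}.
\]
In view of \eqref{scales}, we conclude that
\[
\sum_l\Big(\|(y_l)_{S^c}\|_1+\|(Qy_l)_{S\cup W_K}\|_1\Big)\le C\sqrt n\,L^{3/4}.
\]
If $|W_K|\ge\omega n$, then Lemma \ref{lem:unc} and \eqref{scales} bound the left-hand side from below by $c\,c_\omega\sqrt n\,L$. This is impossible when $L$ is large in terms of $B$ and $\omega$. Hence
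\[
\limsup_{n\to\infty}\Prob(|W_K|\ge\omega n)\le6/B+2\sum_{l\ge1}\exp(-4^lJ_0/8),
\]
and $B$ and $J_0$ can be taken arbitrarily large.
\end{proof}

\subsection{The drift and the stopping time}

We write $o_{\Prob}(1)$ for a quantity that tends to zero in probability.

\begin{lemma}\label{lem:drift}
Fix $t_0>0$ and let $k_0=\lceil t_0T\rceil$. Then
\[
\sup_{k\ge k_0}\ \max_{i\in S}\ \Big|h_i^k-\Big(h_i^{k_0}-\frac{\alpha|a_i|}{\kappa}(k-k_0)\Big)_+\Big|=o_{\Prob}(1).
\]
\end{lemma}

\begin{proof}
Work on $\mathcal E_B$, where $D_{k_0}=O(1)$. For $i\in S^c\setminus W_K$, the summand in \eqref{slack} is at least $K|e_i^j|/\sqrt n$. Applying \eqref{slack} separately on $W_K$ and on $S^c\setminus W_K$ gives
\[
\alpha\sum_{j\ge k_0}\|e^j_{S^c}\|_1\le\sqrt{|W_K|}\,\|Y^{k_0}\|+CD_{k_0}^2\big(1+\sqrt n/K\big).
\]
Since $K$ is arbitrary, Proposition \ref{prop:sat} and \eqref{Ynorm} show that the left-hand side is $\sqrt n\,o_{\Prob}(1)$. Moreover, $\Phi_k\le CD_k\|e^k\|=o(1)$ uniformly in $k\ge k_0$. As $T\le n/\beta_0$, \eqref{hPhi} gives $\|h^k\|_1=o(\sqrt n)$.

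For $k_0\le j\le k$, apply Lemma \ref{lem:dec} to $y=Y^j-Y^k$ and $z=Qy=p^j-p^k$. We have $\|y\|=O(1)$ and $\|z-(g^j-g^k)\|=o(1)$. By the previous paragraph, $\|y_{S^c}\|_1+\|z_S\|_1=\sqrt n\,o_{\Prob}(1)$. Hence, uniformly in $i\in S$ and in $j,k$,
\begin{equation}\label{scalar}
h_i^k=h_i^j-\frac{\alpha|a_i|}\kappa(k-j)+\frac\alpha\kappa\sum_{l=j}^{k-1}\sigma_i\bar X_i^l+o_{\Prob}(1).
\end{equation}
A positive term $\sigma_i\bar X_i^l$ requires $h_i^l=0$, and a negative one requires $h_i^l=2$. Also $|h_i^{l+1}-h_i^l|\le Cr_l=o(1)$.

For the upper bound, take the least $j\in[k_0,k]$ for which the sum in \eqref{scalar} has no positive term. Either $j=k_0$, or $h_i^{j-1}=0$ and so $h_i^j=o(1)$. In both cases \eqref{scalar} gives
\[
h_i^k\le\big(h_i^{k_0}-\alpha|a_i|(k-k_0)/\kappa\big)_++o_{\Prob}(1).
\]
For the lower bound, take the least $j\in[k_0,k]$ for which the sum has no negative term. Either $j=k_0$ or $h_i^{j-1}=2$, so $h_i^j\ge h_i^{k_0}-o(1)$. Then \eqref{scalar} gives $h_i^k\ge h_i^{k_0}-\alpha|a_i|(k-k_0)/\kappa-o_{\Prob}(1)$. Since also $h_i^k\ge0$, the lemma follows.
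\end{proof}

The remaining time is therefore governed by
\[
\Theta=\max_{i\in S}\frac{h_i^{k_0}}{n|x_i^*|}.
\]
The numerators depend on the whole early trajectory, but the limit law of $\Theta$ does not.

\begin{lemma}\label{lem:theta}
For every $u>0$,
\[
\lim_{t_0\to0}\ \limsup_{n\to\infty}\ \Big|\Prob(\Theta\le u)-\exp\Big(-\sqrt{\tfrac2\pi}\,\frac\rho u\Big)\Big|=0 .
\]
\end{lemma}

\begin{proof}
Let $U=\{i\in S\mid n|x_i^*|\le4/u\}$. Its size converges in law to a Poisson variable with mean $\sqrt{2/\pi}\,4\rho/u$. Obtain $a'$ from $a$ by setting the entries in $U$ to zero, and let $g'$ be the vector $g'^{k_0}$ of the corresponding run. Put
\[
\Theta'=\max_{i\in U}\frac{1-\sigma_ig_i'}{n|x_i^*|},
\]
with $\Theta'=0$ if $U$ is empty.

Given $A$, $U$ and $a'$, the vector $g'$ is determined. The variables $nx_i^*$, $i\in U$, are then independent, with density $(1+o(1))u/8$ on $[-4/u,4/u]$. Let $v\ge u/2$. The $i$th ratio exceeds $v$ exactly when
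\[
-\frac{1+g_i'}v<nx_i^*<\frac{1-g_i'}v .
\]
This interval lies in $[-4/u,4/u]$, and its length is $2/v$ for every value of $g_i'$. Hence
\[
\Prob(\Theta'\le v)=\E\Big(1-\frac u{4v}\Big)^{|U|}+o(1)\to\exp\Big(-\sqrt{\tfrac2\pi}\,\frac\rho v\Big).
\]
On $\mathcal E_B$ we have $|U|\le4B/u$ and $n|x_i^*|\ge1/B$, while $|a_i|\le4/(uT)$ for $i\in U$. By \eqref{sens}, the ratios defining $\Theta$ and $\Theta'$ differ on $U$ by at most $C_ut_0$, where $C_u$ does not depend on $t_0$ or $n$. The ratios outside $U$ are at most $u/2$. Thus
\[
\Theta'-C_ut_0\le\Theta\le\max\{\Theta'+C_ut_0,\ u/2\}.
\]
Let $n\to\infty$, then $t_0\to0$, and then $B\to\infty$.
\end{proof}

\begin{theorem}\label{thm:law}
Assume {\rm(A1)--(A3)}, and let $\varepsilon=o(n^{-3/2})$ and $\ln(1/\varepsilon)=o(n/\beta)$. Then, for every $t>0$,
\[
\lim_{n\to\infty}\Prob\Big(N\le\frac{tn}\beta\Big)=\exp\Big(-\sqrt{\frac2\pi}\,\frac{\rho\kappa}{\alpha t}\Big).
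\]
For fixed $\delta$, this holds with $\kappa=\kappa_{\rm bal}$ for $M_{\rm bal}$ and with $\kappa=\kappa_{\rm sc}$ for $M_{\rm sc}$.
\end{theorem}

\begin{proof}
Fix $0<t_0<\eta<t/2$. We show that the following implications hold w.h.p.:
\begin{equation}\label{sandwich}
\Theta\le\frac{\alpha(t-2\eta)}\kappa\ \Longrightarrow\ N\le tT,\qquad\qquad
\Theta>\frac{\alpha(t+\eta)}\kappa\ \Longrightarrow\ N>tT .
\end{equation}
As before, it suffices to work on $\mathcal E_B$. Note that $|a_i|=n|x_i^*|/T$.

Under the first hypothesis, Lemma \ref{lem:drift} gives $\|h^k\|_\infty=o_{\Prob}(1)$ uniformly in $k\ge(t-\eta)T+1$. By \eqref{tail} and \eqref{late}, one such $k\le(t-\eta/2)T$ has $\Phi_k=O(1/T)$. For this $k$, \eqref{hPhi} gives $\|h^k\|_1=O(1)$. So $\|h^k\|=o_{\Prob}(1)$, and $D_k=o_{\Prob}(1)$ by \eqref{late}. Apply \eqref{count} from this time, with $d=c\varepsilon\beta\sqrt n$. The tolerance is reached within $O(\ln(1/\varepsilon))+T\,o_{\Prob}(1)$ further steps, which is w.h.p.\ less than $\eta T/2$.

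Under the second hypothesis, let $i$ attain the maximum in $\Theta$. Lemma \ref{lem:drift} gives
\[
h_i^{\lfloor tT\rfloor}\ge n|x_i^*|\,\frac{\alpha\eta}\kappa-o_{\Prob}(1)\ge\frac{\alpha\eta}{\kappa B}-o_{\Prob}(1).
\]
Since $D_k$ is nonincreasing and $\|h^k\|\le CD_k$, the numbers $D_k$ with $k\le tT$ are w.h.p.\ bounded away from zero. By \eqref{late}, $h^k\ne0$ for $k_-\le k\le tT$. For the times $k<k_-$, use \eqref{low} with $J=\lceil16\ln n\rceil$, which is allowed because $k_-=o(T/J)$. The probability that $h^k=0$ at one of these times is at most $2k_-n^{-2}=o(1)$. Now \eqref{miss} and $\varepsilon\|x^*\|<1/(Bn)$ give $N>tT$.

This proves \eqref{sandwich}, and hence
\[
\Prob\Big(\Theta\le\frac{\alpha(t-2\eta)}\kappa\Big)-o(1)\le\Prob(N\le tT)\le\Prob\Big(\Theta\le\frac{\alpha(t+\eta)}\kappa\Big)+o(1).
\]
Let $n\to\infty$, then $t_0\to0$ using Lemma \ref{lem:theta}, and finally $\eta\to0$. The last assertion follows from Proposition \ref{prop:kappa}.
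\end{proof}

\section{Consequences for the numerical experiments}\label{sec5}

The experiment in \cite{Xu} uses $\mu=1/2$, $\rho=1/10$, $\alpha=1$, $\beta=10$ and $\delta=10^{-3}$. Condition \eqref{DT} holds with $\tau=1$, for which its left-hand side is below $0.34$. We have run no new experiments. The limits below are taken with $\varepsilon=n^{-\nu}$ for a fixed $\nu>3/2$. The tolerance $10^{-7}$ of \cite{Xu} is at most $0.1\,n^{-3/2}$ for all sizes tested there.

\medskip\noindent\textbf{Growth with $n$.}
Here $\kappa_{\rm bal}=9/4$. By Theorem \ref{thm:law}, $N/n$ converges in law to $\frac9{400}\sqrt{2/\pi}\approx0.018$ divided by a standard exponential variable. The median of $N$ is asymptotically about $0.026\,n$. The scale $0.018\,n$ reaches $100$ only near $n=5600$, which is consistent with the slow and irregular growth reported in \cite{Xu}. The limit does not depend on $\zeta$, so the methods of \cite{HY} and \cite{Xu} have the same limit law.

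\medskip\noindent\textbf{The gain from balancing.}
For equal $\alpha$ and equal $\beta$ in the range (A3), the limit laws of the PDA and the balanced ALM differ by the scale factor $(1+\sqrt\mu)^2/(1-\rho)\approx3.24$. By Proposition \ref{prop:kappa}, no dual matrix satisfying (A2) and (A3) improves on $M_{\rm bal}$. Extrapolation gains exactly the factor $\alpha<2$.

\medskip\noindent\textbf{The reported ranking is eventually reversed.}
The PDA is run in \cite{Xu} with $\beta=(\|A\|^2+10^{-3})^{1/2}$ and $M=\beta I$. This $\beta$ has the optimal order $\sqrt n$. By Theorem \ref{thm:order} and Remark \ref{rem:beta}, $N/\sqrt n$ is bounded in probability for the PDA. With the parameters of \cite{Xu}, the iteration count of the balanced ALM divided by that of the PDA therefore tends to infinity in probability. The balanced ALM recovers the order $\sqrt n$ if its own $\beta$ is taken of order $\sqrt n$.

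\section{Conclusions}\label{sec6}

On Gaussian basis pursuit inside the recovery region, and at tolerances that require the full support, the balanced ALM with a constant $\beta=O(n)$ has complexity of order $\beta+n/\beta$, up to an additive term $\ln(1/\varepsilon)$. When $\beta$ is bounded away from zero, $\beta\le\sqrt n/\ln n$ and $\ln(1/\varepsilon)=o(n/\beta)$, its iteration count has the Fr\'echet limit \eqref{law}. This gives the exact gains from balancing and from extrapolation. We have not determined the limit law at $\beta\asymp\sqrt n$. Our results also do not cover a tolerance that stays fixed as $n\to\infty$, or a parameter $\beta$ that changes during the run.

\end{document}
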